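\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\var}{\operatorname{var}}

\title{The mixing time of the fiducial Gibbs sampler for interval-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric fiducial inference for interval-censored data is computed by a Gibbs sampler whose code is the same for every censoring mechanism. We ask how its running time depends on that mechanism. Suppose that $n$ subjects are each inspected about $K$ times, under a regular design with $M\le\infty$ possible inspection dates. We prove that the number of sweeps needed from the worst starting point is
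\[
\sqrt{nK^3}+nK^2/M,
\]
up to a power of $\log n$ in the upper bound. Current status data thus need about $\sqrt n$ sweeps. More frequent inspection slows the sampler, and so do ties once $M$ falls below $\sqrt{nK}$. The proof represents the error of the sampler by a random walk backward in time. It then uses a maximum principle to show that the fiducial bounds have no long flat stretches.
\end{abstract}

\noindent{\bf keywords:} Current status data, Fiducial inference, Gibbs sampler, Interval order, Mixed case censoring, Mixing time

\section{Introduction}

In a study with periodic follow-up, an event time is known only to fall between two inspections. The classical estimator of its distribution is the nonparametric maximum likelihood estimator (NPMLE) \citep{turnbull,gw}. \citet{chk} proposed a fiducial alternative, based on a vector of uniform variables conditioned to respect every ordering that the intervals imply. They draw this vector with a coordinatewise Gibbs sampler, and run it for 1100 sweeps in all their examples, whatever the sample size and the type of censoring. Sampling is hard to avoid, since exact computation is in general as difficult as evaluating a class of permanents \citep{loots}.

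The target of the sampler is the uniform distribution on an order polytope \citep{stanley}. The closest earlier results concern two special orders. Uncensored data give a total order. There the randomly scanned sampler needs order $n^2\log n$ updates per coordinate \citep{rw}, and the constant is known \citep{cll}. For orders of height two, \citet{huber} obtained a nearly linear running time when each element is comparable to a bounded number of others. Interval-censored data fit neither case. Many intervals overlap, yet a typical interval is comparable to a positive fraction of the sample. Bounds for general convex bodies \citep{lv} do not use this structure. \citet{tnk} found experimentally that chains on linear extensions often mix much faster than worst-case bounds suggest, and pointed to the need for bounds that depend on the instance.

This paper determines the mixing time, up to logarithmic factors, on data generated by a regular inspection process. The number of sweeps is about:

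(i) $\sqrt n$ for current status data with continuous inspection times;

(ii) $\sqrt{nK^3}$ when each subject has about $K$ inspections, which approaches the $n^2$ of uncensored data as $K$ approaches $n$;

(iii) $nK^2/M$ when inspections take place on $M\le\sqrt{nK}$ common dates, and so $nK$ when $M$ is of order $K$.

There are two practical consequences. First, the run length has to grow with the sample size, the frequency of inspection and the number of ties. Second, for fixed $K$ and continuous inspection times, a nearly exact fiducial draw costs $n^{3/2}$ operations up to logarithms. For comparison, the samplers for arbitrary partial orders of \citet{bd} and \citet{wang} have guarantees of order $n^3\log n$ and $n^2\log n$.

\section{Methodology}

\subsection{Setup and notation}

The data are intervals $I_i=(l_i,r_i]$, $i=1,\ldots,n$. Write $i\prec j$ if $r_i\le l_j$. The fiducial vector $U=(U_1,\ldots,U_n)$ has the uniform distribution $\pi$ on
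\[
\mathcal O=\{u\in[0,1]^n: u_i\le u_j\text{ whenever }i\prec j\}.
\]
Its order statistics are those of $n$ independent uniform variables, because $\mathcal O$ is a union of simplices that differ by permutations of the coordinates. We write $E^\star$ for fiducial expectation given the data. With $\max\emptyset=0$ and $\min\emptyset=1$, the fiducial bounds are
\[
F^L(t)=\max\{U_i:r_i\le t\},\qquad F^U(t)=\min\{U_i:l_i>t\}.
\]
Let $N$ be the number of distinct positive values among $F^L(l_1),\ldots,F^L(l_n)$.

\subsection{The Gibbs sampler}

Put $a_i=\max\{u_j:j\prec i\}$ and $b_i=\min\{u_j:i\prec j\}$, so that $a_i=F^L(l_i)$. An update of coordinate $i$ is
\begin{equation}\label{update}
u_i\leftarrow(1-\xi)a_i+\xi b_i,
\end{equation}
where $\xi$ is a fresh $\mathrm{Unif}(0,1)$ variable and $a_i,b_i$ use the most recent values. A sweep updates $i=1,\ldots,n$ in turn. This is the sampler in Section 2.3 of \citet{chk}, and our results hold for every numbering of the subjects. If $Q$ is the transition kernel of a sweep, the mixing time is
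\[
\tmix=\min\Big\{s:\sup_{u\in\mathcal O}\|Q^s(u,\cdot)-\pi\|_{TV}\le1/4\Big\}.
\]
A sweep takes $O(n\log n)$ operations when the maxima and minima are stored in binary trees.

\subsection{Inspection designs with two examples}

The sampler depends on the data only through $\prec$. We therefore measure time on the scale of the true continuous distribution function. Event times are then $\mathrm{Unif}(0,1)$, and a right-censored interval has $r_i=1$.

Subjects are independent and identically distributed. Each has a random finite set of planned visits, independent of the event time, in a fixed window $[\tau,\tau']$. The visits cut $(0,1]$ into \emph{cells}. Given a visit at $t$, in the Palm sense, let $\mu_t^-$ be the law of the previous visit, taken to be $0$ if there is none. Let $\mu_t^+$ be the law of the next visit, taken to be $1$ if there is none. Put $\mu_t=\mu_t^-+\mu_t^+$.

\begin{assumption}\label{as}
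For a constant $A\ge2$ and a number $K\ge1$:

(a) Cells have length at most $A/K$, and visits are at least $1/(AK)$ apart. Also $\min(\tau,1-\tau')\ge1/(AK)$ and $\tau'-\tau\ge1/A$.

(b) The mean measure of the visits has a density $\nu$ with $K/A\le\nu\le AK$ on $[\tau,\tau']$.

(c) For $t,t'\in[\tau,\tau']$, we have $|\mu_t-\mu_{t'}|\le AK|t-t'|\,(\delta_0+\delta_1+K\,\mathrm{Leb})$ as measures.
\end{assumption}

\begin{example}[Current status data]
There is one visit, whose density is supported on $[\tau,\tau']\subset(0,1)$ and is bounded away from zero and infinity there. Here $K=1$ and $\mu_t=\delta_0+\delta_1$.
\end{example}

\begin{example}[Mixed case censoring]
Let $\zeta$ have a Lipschitz density on $\mathbb R$ that vanishes outside $[1,2]$. The visits are the points in $[1/(4K),1-1/(4K)]$ of a stationary renewal process with gaps distributed as $\zeta/K$. One constant $A$ works for all $K$.
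\end{example}

To allow ties, a visit planned for time $t$ takes place at a rounded time. The rounding map is nondecreasing, takes at most $M$ values, all in $(\tau,\tau')$, and moves no point by more than $A/M$. The case $M=\infty$ means no rounding. We observe the cell of the rounded visits that contains the event time.

\section{Theoretical results}

\subsection{Mixing time under Assumption \ref{as}}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $A$.

\begin{theorem}\label{main}
Suppose Assumption \ref{as} holds. There is a constant $C_0=C_0(A)$ such that, if $n\ge C_0$, $K\le n/\log^2n$ and $C_0K\le M\le\infty$, then with probability at least $1-1/n$ over the data,
\[
c\Big(\sqrt{nK^3}+\frac{nK^2}{M}\Big)\le\tmix\le C\Big(\sqrt{nK^3}+\frac{nK^2}{M}\Big)(\log n)^{7/2}.
\]
\end{theorem}

The lower bound is not caused by a poor start. By Proposition \ref{lower} below, the same time scale appears in the autocorrelations of the stationary chain. For fixed $K$ and $M$ the rate is $n$, which recalls the slow motion of cutpoints in Gibbs samplers for ordinal regression \citep{cowles}.

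The proof also supplies a check on burn-in, in the manner of \citet{pw}. The update \eqref{update} is monotone. Hence two chains started from $(0,\ldots,0)$ and $(1,\ldots,1)$ with common $\xi$'s enclose every other chain with those $\xi$'s. Within the time in the upper bound they agree to $2n^{-10}$, with probability $1-O(n^{-5})$.

\subsection{Regularity of the fiducial bounds and connection to the NPMLE}

The main step is to describe the fiducial bounds at the scale
\[
\Delta=\Big(\frac{\log n}{nK}\Big)^{1/2}+\frac1M .
\]

\begin{theorem}\label{flat}
Under the conditions of Theorem \ref{main}, with probability at least $1-1/n$ over the data, the following statements hold with fiducial probability at least $1-n^{-11}$.

(a) For all $t,t'\in[\tau,\tau']$ with $t'-t\ge C\Delta\log n$,
\[
\min\{F^L(t')-F^L(t),\ F^U(t')-F^U(t)\}\ge\frac1{2nK\Delta}.
\]

(b) $c/(\Delta\log n)\le N\le C\min(M,\sqrt{nK})$.
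\end{theorem}

For current status data without ties, the NPMLE is flat on stretches of order $n^{-1/3}$ \citep{gw}. The longest flat stretch of a fiducial bound in the window has order $n^{-1/2}$, up to logarithms. Theorems \ref{main} and \ref{flat} together show that $\tmix$ is $nK^2/N$, again up to logarithms.

The proof starts from the optimality conditions of the NPMLE $\widehat F$ \citep{gw}. These say that $n^{-1}\sum_{i:t\in I_i}1/\widehat F(I_i)\le1$ for all $t$, with equality where $\widehat F$ has mass. A fiducial draw satisfies approximate versions of both conditions. A maximum principle extends the approximate equality to points with no mass nearby. Adding mass to a flat stretch then costs little likelihood and can be done in many ways, so a long flat stretch is improbable.

\subsection{Two bounds for a fixed dataset}

The following propositions make no assumption on how the data arose. Both are stated for sufficiently large $n$, and the first holds for any partial order.

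\begin{proposition}\label{upper}
Let $\mathcal G$ be a graph on $\{1,\ldots,n\}$ with degrees at most $D\in[1,n]$, and let $\ell,\epsilon\in[1/n,1]$. Suppose that, with fiducial probability at least $1-n^{-10}$:

(i) $b_i-a_i\ge\ell$ for every $i$ that is neither minimal nor maximal;

(ii) if $j\prec i$ and $i,j$ are not adjacent in $\mathcal G$, then $U_j\le a_i-\epsilon$ and $U_i\ge b_j+\epsilon$.

\noindent Then $\tmix\le C(D\ell^{-2}+\epsilon^{-1})\log^2n$, with $C$ an absolute constant.
\end{proposition}

\begin{proposition}\label{lower}
Suppose that each interval meets at most $\omega$ intervals, where $\omega\ge\log n$. Suppose also that, for some $t_0$ and a fixed $\kappa>0$, at least $\kappa n$ intervals have $r_i\le t_0$ and at least $\kappa n$ have $l_i\ge t_0$. Let $f_s$ be the value of $\sum_iF^L(l_i)$ after $s$ sweeps of the stationary chain. Then
\[
\operatorname{corr}(f_0,f_s)\ge1-C_\kappa\,\frac{s\,\omega^2E^\star N}{n^3},\qquad
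\tmix\ge c_\kappa\,\frac{n^3}{\omega^2E^\star N}.
\]
\end{proposition}

Our results have three limitations. We do not determine the power of the logarithm. The constants are not explicit, so the theorems do not judge a particular run length at a particular $n$. Finally, Assumption \ref{as}(a) excludes visits arbitrarily close to one another or to time zero, which the simulation scenarios of \citet{chk} allow.

\appendix
\numberwithin{equation}{section}
\begin{center}\textbf{\Large Appendix}\end{center}

Write $L=\log n$. \emph{With high probability} means with fiducial probability $1-O(n^{-20})$. Union bounds over polynomially many events are absorbed by enlarging constants.

\section{Proof of Proposition \ref{upper}}

The common-noise coupling followed by a coalescing stage is that of \citet{rw}. The backward walk reads \eqref{update} as a random-turn game in which one player's strategy is fixed, as in \citet{pssw}.

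\begin{proof}
Run a stationary chain and an arbitrary chain with the same variables $\xi_1,\xi_2,\ldots$, indexed by single updates. Let $X_k$ and $X'_k$ be the values written at update $k$ in the two chains. Index the initial values by $k=1-n,\ldots,0$. The \emph{label} of $k$ is the coordinate to which it belongs. Add two symbols $\hat0,\hat1$, at which $X=X'=0$ and $X=X'=1$, respectively.

\emph{A backward walk.} Let $k\ge1$ have label $i$. Let $k^+$ index a current value that attains $b_i$ in the stationary chain, with $k^+=\hat1$ if $i$ is maximal. Let $k^-$ index a current value that attains $a_i$ in the \emph{other} chain, with $k^-=\hat0$ if $i$ is minimal. Then
\begin{equation}\label{game}
X_k\ge(1-\xi_k)X_{k^-}+\xi_kX_{k^+},\qquad X'_k\le(1-\xi_k)X'_{k^-}+\xi_kX'_{k^+}.
\end{equation}
Given both trajectories, let a walk move from $k$ to $k^+$ with probability $\xi_k$, and to $k^-$ otherwise. It stops at $\hat0$, at $\hat1$, or at an index $\le0$. By \eqref{game}, $X'-X$ is a submartingale along the walk. Each step lowers the index by less than $n$. Hence, for $k>sn$,
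\begin{equation}\label{survive}
X'_k-X_k\le\Pr(\text{the walk from $k$ makes more than $s$ steps}).
\end{equation}

\emph{A good event.} Call $k$ \emph{extreme} if $\min(\xi_k,1-\xi_k)<1/(4D)$, and put $m=\lceil10\log_2n\rceil$. Consider decreasing sequences of $m$ positive indices in which successive indices differ by less than $n$ and have adjacent labels. At most $D^{m-1}$ such sequences start at a given index. Each is entirely extreme with probability $(2D)^{-m}$. So, with probability $1-O(n^{-5})$, no such sequence in the first $n^4$ sweeps is entirely extreme, and the stationary chain satisfies (i) and (ii) throughout those sweeps. Fix trajectories with these properties.

\emph{Lifetime of the walk.} Let $Y$ be the value of $X$ along the walk. It is a supermartingale in $[0,1]$, so its total expected downward drift is at most $1$. Expanding $(1-Y)^2$ shows that the expected sum of its squared increments is also at most $1$.

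By (ii), the labels of $k$ and $k^+$ are adjacent unless $k^+=\hat1$. If $k^-\ne\hat0$ has a nonadjacent label, then (ii) makes the drift at $k$ at most $-(1-\xi_k)\epsilon$. The expected number of steps between nonadjacent labels is therefore at most $1/\epsilon$.

Now let $k$ be non-extreme. If its label is minimal or maximal, the next step stops the walk with probability at least $1/(4D)$. Otherwise, by (i), the expected squared increment is at least $\xi_k(1-\xi_k)\ell^2\ge\ell^2/(8D)$. The expected number of non-extreme indices visited is therefore at most $12D/\ell^2$.

Any $m$ consecutive positions before stopping include a non-extreme index or a nonadjacent step. From any starting index, the expected lifetime is thus at most
\[
T_0=m(1+12D/\ell^2+1/\epsilon).
\]
Take $s=m\lceil2T_0\rceil$, which is less than $n^4$. By Markov's inequality and the Markov property, the right side of \eqref{survive} is at most $2^{-m}\le n^{-10}$. The hypotheses are unchanged on reversing the order and replacing $u$ by $1-u$, so the same bound holds for $X_k-X_k'$. After $s+1$ sweeps, the chains differ by at most $n^{-10}$ in every coordinate.

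\emph{Coalescence.} In one further sweep, couple each pair of updates maximally. By the law of uniform spacings, the stationary chain has $b_i-a_i\ge n^{-5}$ throughout this sweep, except with probability $O(n^{-2})$. While this holds and the previous couplings have succeeded, the next one fails with probability $O(n^{-5})$. The chains therefore coincide with probability $1-O(n^{-2})$.
\end{proof}

\section{Proof of Proposition \ref{lower}}

\begin{proof}
Let $f=\sum_ia_i$ and $\mathcal E=\sum_jE^\star\var(f\mid U_{-j})$.

\emph{Variance.} The vector field with components $u_j(1-u_j)$ is tangent to every facet of $\mathcal O$. The divergence theorem gives
\[
E^\star\Big[f\sum_j(2U_j-1)\Big]=\sum_iE^\star[a_i(1-a_i)].
\]
Let $k=\lfloor\kappa n/2\rfloor$. Among the intervals with $l_i\ge t_0$, take $k$ with the smallest left endpoints. For these, $U_{(k)}\le a_i\le U_{(n+1-k)}$. The right side above is therefore at least $k^3/\{(n+1)(n+2)\}$. The sum $\sum_j(2U_j-1)$ has mean zero and variance $n/3$. The Cauchy--Schwarz inequality gives $\var f\ge c_\kappa n$.

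\emph{One update.} Fix a nonmaximal $j$, and let $\mathcal A$ be the set of its minimal successors. For $i\in\mathcal A$, let $a'_i$ be $a_i$ computed without $U_j$. On $\mathcal O$, the function $f$ depends on $U_j$ only through
\[
g_j=\sum_{i\in\mathcal A}(U_j-a_i')_+ .
\]
Condition on the coordinates outside $\mathcal A\cup\{j\}$. Then $U_j$ has density proportional to $e^{-V(y)}$ on $y>a_j$, where
\[
V(y)=-\sum_{i\in\mathcal A}\log\Big(1-\frac{(y-a_i')_+}{b_i-a'_i}\Big)_+ .
\]
This function is convex and vanishes up to $y_0=\min_ia_i'\ge a_j$. Since $V(y)/2\ge V((y+y_0)/2)$, we have $\int_{y_0}^\infty e^{-V/2}\le2\int_{y_0}^\infty e^{-V}$. So the conditional mean of $V(U_j)^2$ is at most $C$ times the conditional probability of $U_j>y_0$.

Each range $(a'_i,b_i)$ contains at most $\omega+1$ coordinates of $U$. With high probability all these ranges therefore have length at most $C\omega/n$. This event is determined by the conditioning, and on it $g_j\le C(\omega/n)V(U_j)$. Always $g_j\le n$. Up to null sets, $U_j>y_0$ means that $U_j=a_i$ for some $i$, which happens for exactly $N\ge1$ indices $j$. Maximal indices contribute nothing to $\mathcal E$. Thus
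\[
\mathcal E\le\sum_jE^\star g_j^2\le C(\omega/n)^2E^\star N .
\]

\emph{Many updates.} We use the forward--backward decomposition of \citet{lz}. Let $W_k$ be the stationary state after update $k$. Put $h_k=f-E^\star(f\mid U_{-i})$, where $i$ is the label of $k$. Then
\[
f(W_k)-f(W_{k-1})=h_k(W_k)-h_k(W_{k-1}).
\]
The terms $h_k(W_k)$ are martingale differences. The terms $h_k(W_{k-1})$ are reverse martingale differences, because each update is reversible. Hence $E^\star(f_s-f_0)^2\le4s\mathcal E$, which proves the first claim.

For $s=4\tmix$, the worst-case total variation distance is at most $1/16$. The operator $Q^s-\pi$ then has norm at most $1/8$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. By interpolation its norm on $L^2(\pi)$ is at most $1/2$. So $\operatorname{corr}(f_0,f_s)\le1/2$, and the second claim follows.
\end{proof}

\section{Lemmas \ref{data}--\ref{maxp} and their proofs}

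Assume the conditions of Theorem \ref{main}, and put $\eta=K\Delta$. Taking $C_0$ large makes $\eta$ smaller than any prescribed constant. No constant below depends on $C_0$. We often use
\[
n\eta\Delta=nK\Delta^2\ge L .
\]

Let $\Lambda$ be the mean measure of one subject's unrounded cells $I=(l,r]$. Then $\int1\{t\in I\}\,d\Lambda=1$ for $t\in(0,1]$, and
\begin{equation}\label{palm}
d\Lambda=\nu(r)\,dr\,\mu_r^-(dl)\ \text{ on }\{r<1\},\qquad d\Lambda=\nu(l)\,dl\,\mu_l^+(dr)\ \text{ on }\{l>0\}.
\end{equation}
Put $\mathcal T=\{0,1\}\cup[\tau,\tau']$. Each $\mu_t$ is carried by $\{s\in\mathcal T:1/(AK)\le|s-t|\le A/K\}$. An unrounded observation has law $dP_0=|I|\,d\Lambda$. Let $P_n$ be the empirical law of the observed pairs $(l_i,r_i)$. The observed lengths lie strictly between $1/(2AK)$ and $2A/K$.

For a finite measure $Z$ on $(0,1]$ and $x\ge0$, define
\[
\Sigma_x(t)=\frac1n\sum_{i:t\in I_i}\frac1{Z(I_i)+x},\qquad
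q_x(t)=1-\int\frac{1\{t\in I\}\,|I|}{Z(I)+x}\,d\Lambda .
\]
Let $z(t)$ be the infimum of $Z(l,r]$ over $l,r\in\mathcal T$ with $l<t\le r$ and $r-l\ge1/(4AK)$.

\begin{lemma}\label{data}
With probability at least $1-1/n$ over the data,
\begin{equation}\label{disc}
|(P_n-P_0)(J\times J')|\le C\Delta\quad\text{for all intervals with }\min(|J|,|J'|)\le1/K .
\end{equation}
If \eqref{disc} holds, then for all $Z,x,t$ with $z(t)+x>0$,
\begin{equation}\label{transfer}
|1-\Sigma_x(t)-q_x(t)|\le C\Delta/\{z(t)+x\}.
\end{equation}
\end{lemma}

\begin{proof}
The rectangles in \eqref{disc} have probability $O(1/K)$ and $\Lambda$-measure $O(1)$. Rounding changes the length of a cell by $O(1/M)$. It changes membership of a rectangle only on a set of $\Lambda$-measure $O(K/M)$. It therefore changes the probability by $O(1/M)$. Bernstein's inequality and a union bound over polynomially many bracketing rectangles bound the sampling error by $C\{L/(nK)\}^{1/2}$.

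For \eqref{transfer}, put $d=1/(4AK)$. The cells containing $t$ lie in two disjoint rectangles,
\[
\{t-2A/K\le l\le t-d,\ r\ge t\}\quad\text{and}\quad\{t-d<l<t,\ r\ge t+d\},
\]
which we intersect with $\mathcal T^2$. On each, write
\[
\frac1{Z(l,r]+x}=\int_0^\infty e^{-vx}e^{-vZ(l,t)}e^{-vZ[t,r]}\,dv .
\]
The last two factors are monotone in $l$ and $r$, respectively. Integrating over their level sets expresses the left side as a mixture of indicators of subrectangles, with total weight at most $1/\{z(t)+x\}$. Now apply \eqref{disc}.
\end{proof}

From now on, fix a dataset satisfying \eqref{disc}. A time interval of length $O(1/K)$ meets $O(n/K)$ observed intervals. For a large constant $C_1$, any interval $J\subset[\tau,\tau']$ with $|J|\ge C_1\Delta$ contains between $cn|J|$ and $Cn|J|$ right endpoints. The same holds for left endpoints.

Move the right endpoints below $1$ slightly to the left, so that they become distinct and stay in $(\tau,\tau')$. For small enough moves this preserves $\prec$, $N$ and the bounds on the lengths. It also preserves \eqref{disc} with a larger constant, and moves the jumps of $F^L$ by less than $\Delta$. We may therefore work with the modified data.

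Call $j$ a \emph{record} if $r_j<1$ and $F^L$ jumps at $r_j$, and let $S$ be the set of records. Let $F$ be the probability measure with these jumps as atoms and with its remaining mass at $\tau'$. Given $S$ and $F$, each $U_i$ with $i\notin S$ ranges freely over an interval of length $F(I_i)$. The density of $(S,F)$ is thus proportional to $\prod_{i\notin S}F(I_i)$. Related decompositions of linear extensions appear in \citet{vandal} and \citet{loots}.

Set $Z=\Gamma F$, where $\Gamma$ is an independent gamma variable with shape $n+1$ and rate $n$. With high probability $\Gamma\le2$. By a radial change of variables, $(S,Z)$ has density proportional to
\begin{equation}\label{density}
e^{-nZ(0,1]}\prod_{i\notin S}Z(I_i)
\end{equation}
with respect to counting measure for $S$ and Lebesgue measure for the $|S|+1$ masses. For an interval $J$, let $n_J$ be the number of $j$ with $r_j\in J$, and let $N_J$ be the number of records among them.

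\begin{lemma}\label{records}
With high probability, for all intervals $J\subset[\tau,\tau']$ with $|J|\le1/(4AK)$ and $n_J\ge1$,
\[
N_J\le C\Big[n_J\min\Big\{L,\ \frac{Z(J)}{\min_{r_j\in J}Z(I_j)}\Big\}\Big]^{1/2}+CL .
\]
In particular, $N_J\le Cn\Delta$ whenever $|J|=O(1/K)$.
\end{lemma}

\begin{proof}
We use the first-moment bound for increasing subsequences \citep{hammersley}. The indices with $r_j\in J$ are pairwise incomparable. Given the other coordinates, their values are independent and uniform on intervals $[a_j,b_j]$, all of which contain $y=\max_ja_j$. Let $\ell=\min_j(b_j-a_j)$. Then $\ell\ge\min_jF(I_j)$, and with high probability $\ell\ge n^{-C}$.

All the conditional densities are bounded by $g(u)=1/\max(\ell,|u-y|)$. For an interval $R\subset[0,1]$, put $G=\int_Rg$, so that $G\le\min(CL,|R|/\ell)$. The probability that some $k$ of the values lie in $R$ and increase with $r_j$ is at most
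\[
\binom{n_J}{k}\frac{G^k}{k!}\le\Big(\frac{e^2n_JG}{k^2}\Big)^k .
\]
Take $k=\lceil e^2(n_JG)^{1/2}+CL\rceil$. Apply a union bound over the $O(n^2)$ index sets and over intervals $R$ with endpoints on a grid of mesh $\ell/n$. The records in $J$ increase with $r_j$ and lie in such an $R$ of length at most $F(J)+2\ell/n$. The result follows.
\end{proof}

The next lemma gives the approximate optimality conditions.

\begin{lemma}\label{fenchel}
Let $x=\sqrt\eta/K$. With high probability:

(a) $\Sigma_x(t)\le1+C\sqrt\eta$ for all $t\in(0,1]$.

(b) For every interval $J$, with $y_i=Z(I_i\cap J)/Z(I_i)$,
\[
nZ(J)\le\sum_iy_i+C\Big\{\Big(L\sum_iy_i^2\Big)^{1/2}+N_J+L\Big\}.
\]
In particular, $Z(J)\le C/K$ whenever $|J|=O(1/K)$.
\end{lemma}

\begin{proof}
(a) It suffices to treat $t=r_j<1$ and $t=\tau'$, since the intervals containing any given point have one of these points in common. For $t=r_j$, put
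\[
R_v=e^{-nv}\prod_{i\notin S\cup\{j\}:\,t\in I_i}\{1+v/Z(I_i)\}.
\]
If $j\in S$, adding mass $v$ at $t$ multiplies \eqref{density} by $R_v$. If $j\notin S$, making $j$ a record of mass $v$ multiplies it by $R_v/Z(I_j)$. Therefore
\[
E^\star[R_x;\,j\in S]\le1,\qquad E^\star\Big[\int_x^{x+1/n}\frac{R_v}{Z(I_j)}\,dv;\,j\notin S\Big]\le1 .
\]
In the integral $R_v\ge R_x/e$, and $Z(I_j)\le\Gamma$. Markov's inequality gives $\log R_x\le CL$ with high probability. The point $\tau'$ always carries an atom and is treated as in the case $j\in S$.

Now use $\log(1+x/y)\ge x/(y+x)$. By Lemma \ref{records}, at most $Cn\Delta$ intervals containing $t$ are omitted from the product. Hence $nx\Sigma_x(t)\le nx+CL+Cn\Delta$, which proves (a).

(b) Multiply the masses in $J$ by $1-v$, where $0<v\le1/2$. The density ratio times the Jacobian has mean one. Hence, with high probability,
\[
nvZ(J)+\sum_{i\notin S}\log(1-vy_i)+(N_J+1)\log(1-v)\le CL,
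\]
simultaneously for $v=1/2,1/3,\ldots,1/n$ and all $J$. Here only $O(n^2)$ choices of $J$ need to be distinguished. Since $-\log(1-y)\le y+y^2$ on $[0,1/2]$,
\[
nZ(J)\le\sum_iy_i+v\sum_iy_i^2+2(N_J+1)+CL/v .
\]
Optimizing over $v$ proves (b). For the last assertion, note that $y_i\le1$ and that only $O(n/K)$ of the $y_i$ are nonzero.
\end{proof}

The next two lemmas are deterministic consequences of the conclusions of Lemmas \ref{data}--\ref{fenchel}, which we now assume. Write $Z(t)=Z(0,t]$, $e(t)=Z(t)-t$ and $\gamma=\eta^{1/32}$. Call $[\tau,\tau+\gamma^2/K)$ and $(\tau'-\gamma^2/K,\tau']$ the left and right \emph{layers}.

\begin{lemma}\label{consistent}
If $s,t\in\mathcal T$ lie outside the layers and $|s-t|\le5A/K$, then $|e(s)-e(t)|\le C\gamma^2/K$.
\end{lemma}

\begin{proof}
Let $x=\sqrt\eta/K$. By \eqref{transfer} and Lemma \ref{fenchel}(a), $q_x\ge-C\sqrt\eta$. For $|J|\le1/K$, Lemma \ref{fenchel}(b) gives
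\[
Z(J)\le\int_J\Sigma_x\,dZ+\frac1n\sum_{i:I_i\cap J\ne\emptyset}\frac{x}{Z(I_i)+x}+C\Delta .
\]
Every interval in the sum contains one of $O(1)$ fixed points. The middle term is therefore at most $Cx$, by Lemma \ref{fenchel}(a). Using \eqref{transfer} again, $\int_Jq_x\,dZ\le C\sqrt\eta/K$. The lower bound on $q_x$ then gives the same estimate for $\int_J|q_x|\,dZ$.

Fix $t_0$ and put $w(t)=\exp(-\eta^{1/4}K|t-t_0|)$. Summing over intervals of length $1/K$ gives
\[
\int wq_x\,de=\int wq_x\,dZ-\int wq_x\,dt\le C\eta^{1/4}/K .
\]
For a cell $I=(l,r]$, put $m(I)=Z(I)+x-|I|$. Since $Z(I)+|I|\le C/K$,
\[
\int_Iw\,de=w(r)\{m(I)+O(\eta^{1/4}/K)\}.
\]
Fubini's theorem now yields
\[
\int wq_x\,de=\int\frac{m(I)\int_Iw\,de}{Z(I)+x}\,d\Lambda\ge\int w(r)\,\frac{m(I)^2/2-C\sqrt\eta/K^2}{Z(I)+x}\,d\Lambda .
\]
Moreover,
\[
\int\frac{w(r)}{Z(I)+x}\,d\Lambda\le CK^2\int w(1-q_x)\,dt\le CK\eta^{-1/4}.
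\]
Combining these bounds gives $\int w(r)\{Km(I)\}^2d\Lambda\le C\eta^{1/4}=C\gamma^8$. By \eqref{palm}, for every $J\subset[\tau,\tau']$ with $|J|\le1/K$,
\[
\int_J\int K^2\{e(s)-e(t)\}^2\mu_t(ds)\,dt\le C\gamma^8/K .
\]

Call $t$ \emph{good} if $\int|e(s)-e(t)|\,\mu_t(ds)\le\gamma^2/K$. The points of $J$ that are not good have measure at most $C\gamma^4/K$. So every subinterval of the window of length $\gamma^2/K$ contains a good point.

If two good points $t,t'$ are within $c/K$, Assumption \ref{as}(c) shows that $\mu_t\wedge\mu_{t'}$ has mass at least one. Integrating the triangle inequality against this measure gives $|e(t)-e(t')|\le2\gamma^2/K$. A good point in the left layer has $\mu_t^-=\delta_0$, so $|e(t)-e(0)|\le\gamma^2/K$. The same holds for the right layer and $e(1)$.

Finally, a point $t$ between the layers has good points $t_1\le t\le t_2$ within $\gamma^2/K$ of it. Since $Z$ is nondecreasing,
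\[
e(t_1)-\gamma^2/K\le e(t)\le e(t_2)+\gamma^2/K .
\]
Chaining $O(1)$ of these comparisons proves the lemma.
\end{proof}

Inside the layers, monotonicity gives only the one-sided bounds $e\le C\gamma^2/K$ on the left and $e\ge e(1)-C\gamma^2/K$ on the right. We therefore trim the window to $[\alpha,\beta]$, where
\[
\alpha=\min\{t\ge\tau:Z(t)\ge\tau-\gamma/K\},\qquad
\beta=\max\{t\le\tau':Z[t,1]\ge1-\tau'-\gamma/K\}.
\]
By Lemma \ref{consistent}, these points lie in the closures of the left and right layers. The same lemma, the one-sided bounds and the definitions give
\begin{align}
|e(s)-e(t)|&\le C\gamma/K&&\text{for }s,t\in\{0,1\}\cup[\alpha,\beta),\ |s-t|\le4A/K,\label{close}\\
Z(l,r]&\ge c/K&&\text{for }l,r\in\mathcal T,\ l<\beta,\ r\ge\alpha,\ r-l\ge1/(4AK).\label{mass}
\end{align}

\begin{lemma}\label{maxp}
There is a constant $C_2$ such that, for every $t\in[\tau,\tau']$,
\[
\frac1n\sum_{i:t\in I_i}\min\Big\{\frac1{Z(I_i)+4\Delta},\ C_2K\Big\}\ge1-C\eta .
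\]
\end{lemma}

\begin{proof}
Write $q=q_0$. By \eqref{transfer} and \eqref{mass}, $|1-\Sigma_0-q|\le C\eta$ on $[\alpha,\beta]$. By \eqref{palm}, $q$ is $CK$-Lipschitz there, and $q'=\nu H$ almost everywhere, where
\[
H(t)=\int h(s,t)\,\mu_t(ds),\qquad h(s,t)=\frac{e(s)-e(t)}{|Z(s)-Z(t)|}.
\]

\emph{The function $H$ increases where $Z$ is flat.} Let $\alpha\le t<t'<\beta$ with $t'-t\le2\Delta$. For $s$ in the support of $\mu_t$, direct calculation gives
\[
h(s,t')-h(s,t)=
\begin{cases}
\dfrac{t'-t}{Z(s,t']}-\dfrac{(t-s)\,Z(t,t']}{Z(s,t]\,Z(s,t']},&s<t,\\[3mm]
\dfrac{t'-t}{Z(t,s]}-\dfrac{(s-t')\,Z(t,t']}{Z(t,s]\,Z(t',s]},&s>t'.
\end{cases}
\]
Each mass in a denominator lies between $c/K$ and $C/K$.

Next consider $s$ in the support of $\mu_t$ or $\mu_{t'}$. By \eqref{close} and \eqref{mass}, $|h(s,t')|\le C\gamma$ outside the layers, and $|h(s,t')|\le C$ inside them. The layers have total length $2\gamma^2/K$. Assumption \ref{as}(c) therefore gives
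\[
\Big|\int h(s,t')(\mu_{t'}-\mu_t)(ds)\Big|\le C\gamma K(t'-t).
\]
Since $\gamma$ is small,
\begin{equation}\label{convex}
H(t')-H(t)\ge cK(t'-t)-CK\,Z(t,t'] .
\end{equation}

\emph{There is mass near the maximum of $q$.} Let $t^*$ maximize $q$ on $[\alpha,\beta]$, and let $B=[t^*-2\Delta,t^*+2\Delta]\cap[\alpha,\beta]$. We claim that $Z(B)\ge\theta\Delta$ for a small constant $\theta\in(0,1)$. Suppose not.

If $t^*=\alpha$, the definition of $\alpha$ gives $e(t)\le-\gamma/K+\Delta$ on $[\alpha,\alpha+\Delta]$. For these $t$, every $s$ in the support of $\mu_t$ lies outside the left layer, so $e(s)\ge-C\gamma^2/K$. Hence $H>0$ on $[\alpha,\alpha+\Delta]$, contradicting maximality.

If $t^*\ge\beta-\Delta$, the definition of $\beta$ gives $e(t)\ge e(1)+\gamma/K-\Delta$ on $[t^*-\Delta,t^*)$. In the same way $H<0$ there, which is again a contradiction.

Otherwise $\alpha<t^*<\beta-\Delta$. By maximality, $H(t)\ge0$ at points $t<t^*$ arbitrarily close to $t^*$. Then \eqref{convex} gives $H(t')\ge cK(t'-t^*)-CK\theta\Delta$ on $[t^*,t^*+\Delta]$. Integrating against $\nu$,
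\[
q(t^*+\Delta)-q(t^*)\ge(c-C\theta)K^2\Delta^2>0
\]
for small $\theta$. This contradiction proves the claim.

\emph{The maximum is small.} Apply Lemma \ref{fenchel}(b) to $B$. By \eqref{mass}, $\sum_iy_i^2\le CnKZ(B)^2$. By Lemma \ref{records}, $N_B\le C\{n\eta Z(B)\}^{1/2}+CL$. Also $(LnK)^{1/2}\le n\eta$, and the claim gives $L\le n\eta\Delta\le Cn\eta Z(B)$. Hence
\[
\int_B(1-\Sigma_0)\,dZ\le C\eta Z(B).
\]
On $B$ we have $1-\Sigma_0=q(t^*)+O(\eta)$. Thus $q(t^*)\le C\eta$, and so $\Sigma_0\ge1-C\eta$ on all of $[\alpha,\beta]$. By \eqref{mass}, adding $4\Delta$ to the denominators costs a factor $1-O(\eta)$. The truncation is inactive if $C_2$ is large. This proves the lemma on $[\alpha,\beta]$.

\emph{The trimmed ends.} Let $t\in[\tau,\alpha)$, and compare the sum at $t$ with the sum at $\alpha$. It gains the intervals with $t\le r_i<\alpha$. These have $l_i=0$ and $Z(I_i)+4\Delta\le\tau\le|I_i|$. If $C_2\ge2A$, each contributes at least $1/|I_i|$.

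The sum loses the intervals with $t\le l_i<\alpha$. These have $e(l_i)\le-\gamma/K$ and $e(r_i)\ge-C\gamma^2/K$. So $Z(I_i)\ge|I_i|$, and each contributes at most $1/|I_i|$. The net change is at least
\[
\frac1n\sum_{i:t\in I_i}\frac1{|I_i|}-\frac1n\sum_{i:\alpha\in I_i}\frac1{|I_i|}.
\]
Both terms are $1+O(\eta)$, by \eqref{transfer} applied to Lebesgue measure.

For $t\in(\beta,\tau']$, compare with $\beta$ instead. The intervals gained have $\beta\le l_i<t$, $r_i=1$ and $Z(I_i)+4\Delta\le|I_i|$. The intervals lost have $\beta\le r_i<t$ and $Z(I_i)\ge|I_i|$. The same conclusion follows.
\end{proof}

\section{Proof of Theorem \ref{flat}}

\begin{proof}
(a) Fix an open interval $J\subset[\tau,\tau']$ of length $C_3L\Delta$, with $C_3$ large, and put $\epsilon=1/(n\eta)$. Let $\mathcal B$ be the set of states $(S,Z)$ that satisfy $Z(J)<\epsilon$ and the conclusions of Lemmas \ref{records} and \ref{fenchel}.

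Split $J$ into pieces of length between $C_1\Delta$ and $2C_1\Delta$. Each piece contains at least $cn\Delta\ge cL/\eta$ right endpoints. On $\mathcal B$, Lemma \ref{records} shows that at most half of them belong to records. So at least $cC_3nL\Delta$ indices $j\notin S$ have $r_j\in J$.

Choose a set $S'$ of $k=\lceil L\rceil$ such indices, and make them records with masses $v_j\in(\epsilon,2\epsilon)$. The added measure $V=\sum_{j\in S'}v_j\delta_{r_j}$ has total mass $|V|\le2k\epsilon\le4\Delta$. The density \eqref{density} is multiplied by
\begin{equation}\label{ratio}
e^{-n|V|}\prod_{j\in S'}\frac1{Z(I_j)}\prod_{i\notin S\cup S'}\Big\{1+\frac{V(I_i)}{Z(I_i)}\Big\}.
\end{equation}
The logarithm of the last product is at least
\[
\sum_{j\in S'}v_j\sum_{i\notin S\cup S':\,r_j\in I_i}\frac1{Z(I_i)+4\Delta}\ge n(1-C\eta)|V| .
\]
Here we used Lemma \ref{maxp}: for each $j$, at most $Cn\Delta$ truncated terms are omitted, and each is at most $C_2K$. Since $Z(I_j)\le C/K$ and $n\eta|V|\le2k$, the ratio \eqref{ratio} is at least $(cK)^k$.

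The original state, the set $S'$ and the masses $v_j$ can all be recovered from the new state. Indeed, the added atoms are exactly the atoms in $J$ of mass greater than $\epsilon$. Summing over $S'$ and integrating over the masses therefore gives
\[
1\ge{\Pr}^\star(\mathcal B)\Big(\frac{cC_3nL\Delta}{k}\Big)^k(cK\epsilon)^k\ge{\Pr}^\star(\mathcal B)\,(c'C_3)^k,
\]
where $c'$ does not depend on $C_3$. For large $C_3$, we get ${\Pr}^\star(\mathcal B)\le n^{-21}$.

Take a union bound over at most $n$ consecutive intervals $J$, and use $F=Z/\Gamma\ge Z/2$. This proves (a) for $F^L$. The reflection $t\mapsto1-t$, $u\mapsto1-u$ of the original data preserves Assumption \ref{as} and \eqref{disc}. It exchanges the two fiducial bounds, apart from their values at jumps. So (a) also holds for $F^U$, after enlarging $C$.

(b) Every subinterval of the window of length $C_1\Delta$ contains both left and right endpoints. Hence $N\ge1$, and (a) gives the lower bound. Clearly $N\le M$ and $N\le|S|$. It remains to bound $|S|$ when $M\ge\sqrt{nK}$.

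Cover $[\alpha,\tau']$ by $O(K)$ intervals of length at most $1/(4AK)$. By Lemmas \ref{records} and \ref{fenchel} and by \eqref{mass}, each contains at most $C\sqrt{n/K}+CL$ records. Since $K\le n/L^2$, the total is at most $C\sqrt{nK}$.

The interval $[\tau,\alpha)$ contains at most $Cn\gamma^2/K$ right endpoints, and hence at most $C(n\gamma^2L/K)^{1/2}+CL$ records. This too is at most $C\sqrt{nK}$, because $\gamma^2L\le K^2$. The last inequality is clear if $K^2\ge L$. Otherwise it follows, for large $n$, from $\eta\le2(KL/n)^{1/2}$.
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}
Fix a dataset satisfying \eqref{disc}.

For the upper bound, join $j\prec i$ in $\mathcal G$ when $l_i-r_j\le2C\Delta L$, with $C$ as in Theorem \ref{flat}(a). The degrees are $O(n\Delta L)$. Theorem \ref{flat}(a) gives condition (ii) of Proposition \ref{upper} with $\epsilon=1/(2nK\Delta)$.

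If $i$ is neither minimal nor maximal, both endpoints of $I_i$ lie in the window. Then $l_i<\beta$ and $r_i\ge\alpha$. By \eqref{mass}, with high probability $b_i-a_i\ge F(I_i)\ge c/K$ for all such $i$. This is condition (i). Therefore
\[
\tmix\le C(n\Delta L\,K^2+nK\Delta)L^2\le CnK^2\Delta L^3\le C\Big(\sqrt{nK^3}+\frac{nK^2}M\Big)L^{7/2}.
\]

For the lower bound, apply Proposition \ref{lower} with $t_0=(\tau+\tau')/2$ and $\omega=Cn/K$. Its hypotheses follow from the counts stated after Lemma \ref{data}. Theorem \ref{flat}(b) and $N\le n$ give $E^\star N\le C\min(M,\sqrt{nK})$. Hence
\[
\tmix\ge\frac{c\,nK^2}{\min(M,\sqrt{nK})}\ge\frac c2\Big(\sqrt{nK^3}+\frac{nK^2}M\Big).\qedhere
\]
\end{proof}

\end{document}
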